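\documentclass{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,natbib,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ke}{\mathcal{K}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Chaining for Adversarial Kernel Bandits\\ and the Exact Minimax Rate for Mat\'ern Kernels}
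\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study bandits whose losses are chosen by an adversary from a ball of a reproducing kernel Hilbert space (RKHS). The best known expected regret is $O(\sqrt{T d_*\log|\X|})$, where $d_*$ is the effective dimension and $\X$ is the action set. We give an algorithm that runs on a tree of partitions of $\X$. Its regret bound charges the entropy of each level only to that level's share of the effective dimension, and holds in expectation and with high probability. For every kernel, it replaces $\log|\X|$ by $\log(e|\X|/d_*)$. For the Mat\'ern$(\nu,d)$ kernel on $[0,1]^d$, it removes the logarithm entirely. With a matching lower bound, this shows that the minimax regret is $\Theta(T^{(\nu+d)/(2\nu+d)})$ for all $\nu>0$ and $d\ge1$. For $\nu\ge2$, this was open even in the stochastic problem. We also show that the logarithm cannot be removed for all kernels: a kernel of rank three on $[0,1]$ has minimax regret $\Theta(\sqrt{T\log T})$.
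\end{abstract}

\section{Introduction}

In an adversarial bandit problem, a learner picks one action per round, sees the loss of that action only, and is compared with the best fixed action. When there are many actions, learning requires some structure that ties their losses together. In \emph{adversarial kernel bandits} \citep{chatterji,takemori}, each loss function has bounded norm in a known RKHS. This covers linear losses as well as smooth nonlinear losses on a continuous domain.

\citet{zhang} and \citet{iwazaki} recently determined the regret for the standard kernels up to logarithmic factors. The main theorem of \citet{zhang}, once tuned, bounds the expected regret against an oblivious adversary by
\begin{equation}\label{eq:old}
O\Big(B\sqrt{T\,d_*(1/T)\log|\X|}\Big),
\end{equation}
where $B$ bounds the RKHS norm. For the Mat\'ern$(\nu,d)$ kernel on $[0,1]^d$, discretization and the sharp estimates of \citet{janz} turn \eqref{eq:old} into $O(T^{(\nu+d)/(2\nu+d)}\sqrt{\log T})$. Retuning the regularization can lower the power of the logarithm, but not to zero. A similar gap exists in the stochastic problem, where \citet{ma} remove the factor $\sqrt{\log T}$ for $\nu<2$ and leave it for $\nu\ge2$. This leads to the following question.
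\begin{quote}\centering
\emph{Is the logarithm in \eqref{eq:old} a real cost of the problem,\\ and what is the minimax regret for Mat\'ern kernels up to constant factors?}
\end{quote}

\paragraph{Contributions.}
Our main result (Theorem~\ref{thm:main}) is a multi-scale regret bound for a new algorithm. It allows adaptive adversaries and observation noise of bounded variance. Together with two lower bounds, it gives the following.
\begin{itemize}
\item \emph{General kernels.} The factor $\log|\X|$ in \eqref{eq:old} improves to $\log(e|\X|/d_*)$ (Corollary~\ref{cor:general}). We also obtain high-probability bounds, which \citet{zhang} list as an open direction.
\item \emph{Mat\'ern kernels.} For all $\nu>0$ and $d\ge1$, the minimax expected regret is $\Theta(BT^{(\nu+d)/(2\nu+d)})$. Against oblivious adversaries, the minimax regret at confidence $1-\delta$ is
\[
\Theta\Big(B\,T^{\frac{\nu+d}{2\nu+d}}\,(\log(1/\delta))^{\frac{\nu}{2\nu+d}}\Big)
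\]
(Corollary~\ref{cor:matern} and Theorem~\ref{thm:lower}). The upper bound also closes the stochastic gap for $\nu\ge2$.
\item \emph{The logarithm is sometimes necessary.} No bound of the form $O(B\sqrt{Td_*(1/T)})$ holds for all kernels. It fails for the quadratic kernel and for the squared exponential (SE) kernel on $[0,1]$ (Theorem~\ref{thm:log}).
\end{itemize}

\section{Related Works}

\paragraph{Stochastic kernel bandits.}
Regret $\widetilde O(\sqrt{T\gamma_T})$, where $\gamma_T$ is the maximum information gain, is attained by \citet{valko} and \citet{camilleri}, among others. For Mat\'ern kernels and Gaussian noise, \citet{scarlett} proved the lower bound $\Omega(T^{(\nu+d)/(2\nu+d)})$, and \citet{cai} added the dependence on the failure probability. \citet{janz} showed that $\gamma_T=\Theta(T^{d/(2\nu+d)})$. The sharpest upper bounds we know of are those of \citet[Table~1]{ma}. They are tight for Mat\'ern kernels with $\nu<2$ and for piecewise-polynomial kernels of order at most one, and carry an extra $\sqrt{\log T}$ for the smoother members of both families.

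\paragraph{Adversarial linear bandits.}
Exponential weights attains $O(\sqrt{dT\log|\X|})$ in dimension $d$ \citep{bubeck}. For unstructured arms the logarithm can be removed \citep{audibert}, and \citet{kale} obtained a logarithm of a ratio for bandits with expert advice. High-probability bounds for linear losses are given by \citet{bartlett}, \citet{zimmert} and \citet{di}. Our use of a variance bonus follows the first two of these.

\paragraph{Adversarial kernel bandits.}
\citet{chatterji} and \citet{takemori} reduce the problem to a finite-dimensional one, with exponents that are suboptimal for Mat\'ern kernels. The closest works are \citet{zhang} and \citet{iwazaki}. We use their regularized loss estimator and bias correction unchanged, and replace the update rule and its analysis. \citet{iwazaki} also proves Mat\'ern and SE lower bounds that are tight up to polylogarithmic factors.

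\paragraph{Chaining and hierarchical updates.}
Trees of exponential-weights learners appear in \citet{cesa} and \citet{martin}. Nested soft-max recursions come from the dilated entropy of \citet{hoda}, and \citet{luo} propagate exploration bonuses by a backward recursion. \citet{gouverneur} chain the information ratio in Bayesian linear bandits. In our analysis, the gain at fine scales comes from a decay of the \emph{effective dimension} of the increments.

\section{Problem Setup}

\paragraph{Kernels and RKHS.}
Let $\ke$ be a positive semidefinite kernel on an action set $\X$, with RKHS $\cH$ and feature map $\Phi(x)=\ke(\cdot,x)$. The algorithm is stated for finite $\X$, and we discretize explicitly when $\X$ is continuous. We write $vv^\top$ for the operator $w\mapsto\inner{v}{w}v$, and $\norm{v}_A^2=\inner{v}{Av}$. For a distribution $q$ on $\X$ and $\lambda>0$, let
\[
\Sigma(q)=\E_{x\sim q}[\Phi(x)\Phi(x)^\top],\qquad
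d_*(\lambda)=\sup_q\Tr\big((\Sigma(q)+\lambda I)^{-1}\Sigma(q)\big).
\]
The effective dimension $d_*(\lambda)$ is non-increasing in $\lambda$ and is at most $|\X|$.

\paragraph{Learning protocol.}
In round $t=1,\dots,T$, the adversary picks $w_t\in\cH$, which defines the loss $\ell_t(x)=\inner{\Phi(x)}{w_t}$. Without seeing $w_t$, the learner draws $x_t$ and observes $y_t=\ell_t(x_t)+\xi_t$. Let $\F_{t-1}$ contain everything determined before $x_t$ is drawn, including $w_t$, and write $\E_t=\E[\,\cdot\mid\F_{t-1}]$. The adversary may be \emph{adaptive}, meaning that $w_t$ depends on earlier rounds. It is \emph{oblivious} if $w_1,\dots,w_T$ is a fixed sequence. Define
\[
R_T(x)=\sum_{t=1}^T\big(\ell_t(x_t)-\ell_t(x)\big),\qquad \Reg_T=\sup_{x\in\X}\E[R_T(x)].
\]
For oblivious adversaries, $\Reg_T$ is the expected regret of \citet{zhang}. The best action is then deterministic, so a tail bound for each fixed $x$ is also a tail bound for $\max_xR_T(x)$. For adaptive adversaries, $\Reg_T$ is the pseudo-regret of \citet{iwazaki}.

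\begin{assumption}\label{ass}
For all $x$ and $t$, we have $\ke(x,x)\le1$, $\norm{w_t}\le B$, $\E_t[\xi_t\mid x_t]=0$ and $\E_t[\xi_t^2\mid x_t]\le\sigma^2$. The learner knows $T$, $B>0$ and $\sigma\ge0$. We set $G=\sqrt{B^2+\sigma^2}$.
\end{assumption}

The model of \citet{zhang} has $\sigma=0$, so that $G=B$. The stochastic problem is the case $w_1=\dots=w_T$.

\section{Chained Exponential Weights}

\subsection{The Discretization Obstacle}

We first explain informally where the logarithm comes from. For a Mat\'ern kernel and a target regret of $\eps$ per round, the effective dimension is about $\eps^{-d/\nu}$, the number of cubes of side $\eps^{1/\nu}$. Near a non-degenerate minimum, however, finding an $\eps$-optimal action requires resolution $\eps^{1/2}$. For $\nu>2$, an adequate grid is therefore polynomially larger than $d_*$, and even $\log(|\X|/d_*)$ is of order $\log T$.

Exponential weights pays the full variance $d_*$ for each of the $\Theta(\log T)$ bits that specify the best action. We show that only the bits near the scale $\eps^{1/\nu}$ are this expensive. Coarser bits choose among fewer cells. Finer bits concern small differences of features, most of whose directions lie below the regularization level.

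\subsection{Our Algorithm}

\paragraph{Trees and level dimensions.}
A \emph{tree} on $\X$ is a sequence of partitions $\cP_0=\{\X\},\cP_1,\dots,\cP_L$, each refining the previous one, where $\cP_L$ consists of singletons. Its nodes are the cells, and cells at different levels count as different nodes. Write $o$ for the root, $u^-$ for the parent of $u$, $\ch(v)$ for the children of $v$, and $u_j(x)$ for the cell of $\cP_j$ containing $x$. Let $b_j=\max_{v\in\cP_{j-1}}|\ch(v)|$.

For a distribution $q$ with full support, put $\mu_q(u)=\E_{x\sim q}[\Phi(x)\mid x\in u]$ and $\Delta_q(u)=\mu_q(u)-\mu_q(u^-)$. The \emph{dimension of level $j$} is
\begin{equation}\label{eq:dj}
d_j(q,\lambda)=\sum_{u\in\cP_j}q(u)\,\norm{\Delta_q(u)}^2_{(\Sigma(q)+\lambda I)^{-1}}.
\end{equation}
These numbers split the effective dimension among the levels: $\sum_jd_j(q,\lambda)\le d_*(\lambda)$ by Lemma~\ref{lem:dim}.

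The algorithm stores the conditional probability $\pi_t(u)$ of each node $u\ne o$ given its parent, and plays from $q_t(x)=\prod_{j=1}^L\pi_t(u_j(x))$. Level $j$ has its own learning rate $\eta_j$. We abbreviate $\Sigma_t=\Sigma(q_t)$, $A_t=(\Sigma_t+\lambda I)^{-1}$, $\mu_t=\mu_{q_t}$ and $\Delta_t=\Delta_{q_t}$.

\paragraph{Regularized estimator.}
As in \citet{zhang} and \citet{iwazaki}, let
\[
\widehat w_t=y_tA_t\Phi(x_t),\qquad c_t(x)=B\sqrt\lambda\,\norm{\Phi(x)}_{A_t}.
\]
We estimate the loss of a node relative to its parent, and bound the second moment of this estimate, by
\begin{equation}\label{eq:z}
z_t(u)=\inner{\Delta_t(u)}{\widehat w_t}\qquad\text{and}\qquad s_t(u)=G^2\norm{\Delta_t(u)}_{A_t}^2 .
\end{equation}

\paragraph{Correction terms.}
Each node $u\in\cP_j$ with $j\ge1$ receives the variance bonus
\begin{equation}\label{eq:beta}
\beta_t(u)=\frac{\eta_j}{2}\Big(s_t(u)+\sum_{u'\in\ch(u^-)}\pi_t(u')s_t(u')\Big).
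\end{equation}
The bonuses and the bias correction are passed up the tree by a soft-max recursion. Set $V_t(\{x\})=c_t(x)$ at the leaves, and for $v\in\cP_{j-1}$ set
\begin{equation}\label{eq:V}
V_t(v)=\frac1{\eta_j}\log\sum_{u\in\ch(v)}\pi_t(u)\,e^{\eta_jW_t(u)},\qquad W_t(u)=\beta_t(u)+V_t(u).
\end{equation}
None of these quantities depends on the observation in round $t$.

\paragraph{Overall algorithm.}
Let $h(a)=1-a+a^2/2$, the polynomial behind the robust mean estimator of \citet{catoni}. It is positive, and $h(a)h(-a)=1+a^4/4\ge1$. For $u\in\cP_j$, we update
\begin{equation}\label{eq:update}
\pi_{t+1}(u)=\frac{\pi_t(u)\sqrt{h(\eta_jz_t(u))\,e^{\eta_jW_t(u)}}}{Z_t(u^-)},
\end{equation}
where $Z_t(v)$ normalizes over the children of $v$. Because $h(a)$ replaces $e^{-a}$, the analysis needs only two moments of $z_t(u)$. In particular, no exploration distribution is mixed in.

\begin{algorithm}[t]
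\caption{Chained Exponential Weights}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Kernel $\ke$, tree $(\cP_j)_{j=0}^L$, learning rates $\eta_1,\dots,\eta_L>0$, regularization $\lambda>0$.
\STATE \textbf{Initialize:} $\pi_1(u)=1/|\ch(u^-)|$ for every $u\ne o$.
\FOR{$t=1,\dots,T$}
\STATE Form $q_t$, and compute $\beta_t,V_t,W_t$ from the leaves upward by \eqref{eq:beta} and \eqref{eq:V}.
\STATE Draw $x_t\sim q_t$ and observe $y_t$.
\STATE For every $u\ne o$, compute $z_t(u)$ by \eqref{eq:z} and $\pi_{t+1}(u)$ by \eqref{eq:update}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}[Computational cost]
The algorithm uses the features only through the matrix $[\inner{\Phi(x)}{A_t\Phi(x')}]_{x,x'}$, which can be computed from the Gram matrix in $O(|\X|^3)$ operations. Summing its blocks over the tree takes $O(L|\X|^2)$ more. The cost per round is thus comparable to that of \citet{zhang} on the same action set.
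\end{remark}

\subsection{Regret Guarantees}

\begin{theorem}\label{thm:main}
Let $\X$ be finite and let Assumption~\ref{ass} hold. Fix any tree, any $\lambda\in(0,1]$, and learning rates with $\sum_{j=1}^L\eta_j\le\sqrt\lambda/(3G)$. Define
\[
\Lambda=2\sum_{j=1}^L\frac{\log b_j}{\eta_j}+2G^2T\sup_q\sum_{j=1}^L\eta_j\,d_j(q,\lambda)+3BT\sqrt{\lambda\,d_*(\lambda)},
\]
where $q$ ranges over distributions with full support. Against any adaptive adversary, Algorithm~\ref{alg} satisfies $\Reg_T\le\Lambda$. Moreover, for each $x\in\X$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
R_T(x)\le\Lambda+2\log(2/\delta)\sum_{j=1}^L\frac1{\eta_j}+B\sqrt{2T\log(2/\delta)}.
\]
\end{theorem}

For $L=1$ and $\sigma=0$, the three terms of $\Lambda$ are at most constant multiples of the entropy, variance and bias terms in Theorem~1 of \citet{zhang}. Deeper trees give better bounds. The two corollaries below are proved in Appendix~\ref{app:upper}.

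\begin{corollary}\label{cor:general}
Let $\X$ be finite, let Assumption~\ref{ass} hold, and put $D=\max\{1,\lceil d_*(1/T)\rceil\}$. With a suitable tree and parameters, Algorithm~\ref{alg} satisfies
\[
\Reg_T\le C\,G\sqrt{TD\log(e|\X|/D)},
\]
where $C$ is a universal constant. Given $\delta\in(0,1/2]$, it can be tuned so that for each $x$, with probability at least $1-\delta$, $R_T(x)\le CG\sqrt{TD\log(e|\X|/(D\delta))}$. It can also be tuned so that, with probability at least $1-\delta$, $\max_xR_T(x)\le CG\sqrt{TD\log(|\X|/\delta)}$.
\end{corollary}

Under the usual normalization $\max_x\ke(x,x)=1$, we have $d_*(1/T)\ge1/2$, so $D\le2d_*(1/T)$. For $\sigma=0$, the first bound is then never worse than \eqref{eq:old} in order, and it has no logarithm when $|\X|=O(d_*)$.

\paragraph{Mat\'ern kernels.}
The next results depend on the kernel only through the decay of its spectral density.

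\begin{definition}\label{def:sob}
A kernel is of \emph{Mat\'ern type with smoothness $\nu>0$} if it is the restriction of $\ke(x,x')=\int_{\R^d}\cos(\omega\cdot(x-x'))S(\omega)\,d\omega$, where $S$ is even, $\int S\le1$, and for some $c_1,c_2>0$,
\[
c_1\le S(\omega)\,(1+|\omega|^2)^{\nu+d/2}\le c_2\qquad\text{for all }\omega\in\R^d .
\]
\end{definition}

This class contains the Mat\'ern$(\nu,d)$ kernel with any length scale. It also contains the piecewise-polynomial kernels of order $k\ge1$, with $\nu=k+1/2$ \citep[Chapter~10]{wendland}.

\begin{corollary}\label{cor:matern}
Let $\X\subseteq[0,1]^d$ be compact, let $\ke$ be of Mat\'ern type with smoothness $\nu$, and let Assumption~\ref{ass} hold. There is $C=C(\nu,d,c_2)$ such that Algorithm~\ref{alg}, run on a dyadic tree, satisfies
\[
\Reg_T\le C\,B^{\frac d{2\nu+d}}\,G^{\frac{2\nu}{2\nu+d}}\,T^{\frac{\nu+d}{2\nu+d}}.
\]
Given $\delta\in(0,1/2]$, it can be tuned so that for each $x\in\X$, with probability at least $1-\delta$,
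\[
R_T(x)\le C\,B^{\frac d{2\nu+d}}\,G^{\frac{2\nu}{2\nu+d}}\,T^{\frac{\nu+d}{2\nu+d}}\big(\log(2/\delta)\big)^{\frac\nu{2\nu+d}}.
\]
It can also be tuned so that the last bound holds for $\max_xR_T(x)$ against adaptive adversaries, with $\log(2T/\delta)$ in place of $\log(2/\delta)$.
\end{corollary}

In the stochastic problem with fixed $B,\sigma>0$, this matches the lower bound of \citet{scarlett} for every $\nu$. It also matches the lower bounds of \citet{ma} for the piecewise-polynomial kernels of order $k\ge2$.

\paragraph{Lower bounds.}
Stochastic lower bounds do not apply directly when $\sigma=0$. The next two theorems, proved in Appendix~\ref{app:lower}, use oblivious adversaries and no observation noise. The first shows that the first two bounds of Corollary~\ref{cor:matern} are optimal in this model.

\begin{theorem}\label{thm:lower}
Let $\X=[0,1]^d$, let $\sigma=0$, and let $\ke$ be of Mat\'ern type with smoothness $\nu$. There is $c=c(\nu,d,c_1)>0$ such that for every $T\ge5$, every $\delta\in[e^{-T},1/64]$ and every algorithm, some oblivious adversary with $\norm{w_t}\le B$ forces
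\[
\Prob\Big(\max_xR_T(x)\ge c\,B\,T^{\frac{\nu+d}{2\nu+d}}\big(\log(1/\delta)\big)^{\frac\nu{2\nu+d}}\Big)\ge\delta .
\]
Some such adversary also forces $\Reg_T\ge cBT^{(\nu+d)/(2\nu+d)}$.
\end{theorem}

\begin{theorem}\label{thm:log}
Let $\sigma=0$. Suppose that $g,g\phi,g\phi^2\in\cH$, where $\phi$ maps $\X$ onto $[0,1]$ and $g$ maps $\X$ into $[g_0,1]$ for some $g_0>0$. There is $c>0$, depending only on $g_0$ and the norms of these three functions, with the following property. For every integer $1\le L\le c\log T$, there is a set $\X'\subseteq\X$ of $2^L$ actions such that, for every algorithm, some oblivious adversary with $\norm{w_t}\le B$ forces
\[
\max_{x\in\X'}\E[R_T(x)]\ge c\,B\sqrt{TL}.
\]
\end{theorem}

\begin{remark}
The kernel $\ke(x,x')=(1+xx')^2/4$ on $[0,1]$ satisfies the hypothesis with $g=1$ and $\phi(x)=x$, and it has $d_*\le3$. On the action set $\X'$, the expected regret bound of Corollary~\ref{cor:general} is therefore tight. On $[0,1]$, the minimax regret is $\Theta(B\sqrt{T\log T})$, where the upper bound follows by using a grid of $T$ points. The stochastic problem for this kernel is a three-dimensional linear bandit and has regret $O(\sqrt T)$ \citep{wang}. Thus the adversarial and stochastic rates can differ.

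The SE kernel on $[0,1]$ with length scale $l$ has the features $g(x)x^k/(l^k\sqrt{k!})$, $k\ge0$, where $g(x)=e^{-x^2/(2l^2)}$. So Theorem~\ref{thm:log} gives regret $\Omega(B\sqrt{T\log T})$. On the other hand, truncating these features in Lemma~\ref{lem:dim}(b) gives $d_*(1/T)=O(\log T/\log\log T)$.
\end{remark}

\section{Regret Analysis}\label{sec:analysis}

We prove Theorem~\ref{thm:main} from three lemmas, whose proofs are in Appendix~\ref{app:upper}.

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\bar w_t=A_t\Sigma_tw_t$ and $\bar c_t=\E_{x\sim q_t}[c_t(x)]$. The first lemma collects properties of the estimator, essentially as in \citet{zhang}.

\begin{lemma}[Bias and second moment]\label{lem:est}
For all $t$, all $x$ and all $u\ne o$,
\[
|\inner{\Phi(x)}{w_t-\bar w_t}|\le c_t(x)\le B,\qquad \bar c_t\le B\sqrt{\lambda d_*(\lambda)},
\]
\[
\E_t[z_t(u)]=\inner{\Delta_t(u)}{\bar w_t},\qquad \E_t[z_t(u)^2]\le s_t(u)\le4G^2/\lambda .
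\]
\end{lemma}

Define the \emph{corrected advantage} of a node $u\ne o$ over its parent as the $\F_{t-1}$-measurable quantity
\[
r_t(u)=-\inner{\Delta_t(u)}{\bar w_t}+V_t(u)-V_t(u^-).
\]
Fix $x\in\X$. Along the path from the root to $x$, these quantities telescope:
\[
\sum_{j=1}^Lr_t(u_j(x))=\inner{\mu_t(o)-\Phi(x)}{\bar w_t}+c_t(x)-V_t(o).
\]
By Lemma~\ref{lem:est}, $\inner{\mu_t(o)-\Phi(x)}{w_t-\bar w_t}\le\bar c_t+c_t(x)$. Also $\E_t[\ell_t(x_t)]=\inner{\mu_t(o)}{w_t}$. Hence
\begin{equation}\label{eq:decomp}
R_T(x)\le\sum_{j=1}^L\underbrace{\sum_{t=1}^Tr_t(u_j(x))}_{S_j}+\sum_{t=1}^T\big(V_t(o)+\bar c_t\big)+\underbrace{\sum_{t=1}^T\big(\ell_t(x_t)-\E_t[\ell_t(x_t)]\big)}_{N_T}.
\end{equation}
The next lemma controls each $S_j$ through the branching factor of level $j$ alone. The one after it shows that the total price of the corrections is an average under the learner's distribution.

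\begin{lemma}[Regret at a node]\label{lem:node}
For every $j\ge1$ and $u\in\cP_j$, we have $\E\exp\big(\frac{\eta_j}2\sum_{t=1}^Tr_t(u)\big)\le b_j$.
\end{lemma}

\begin{lemma}[Value at the root]\label{lem:root}
Under the conditions of Theorem~\ref{thm:main}, $V_t(o)\le2\bar c_t+2G^2\sum_{j=1}^L\eta_jd_j(q_t,\lambda)$.
\end{lemma}

By Lemmas~\ref{lem:est} and~\ref{lem:root}, the middle sum in \eqref{eq:decomp} is at most the sum of the last two terms of $\Lambda$. Now put
\[
Y_j=\frac{\eta_j}2S_j-\log b_j,\qquad H=\sum_{j=1}^L\frac1{\eta_j},\qquad Y=\sum_{j=1}^L\frac{Y_j}{\eta_jH}.
\]
Then $\sum_jS_j=2\sum_j\eta_j^{-1}\log b_j+2HY$, and so
\[
R_T(x)\le\Lambda+2HY+N_T .
\]
Lemma~\ref{lem:node} says that $\E e^{Y_j}\le1$. Since $Y$ is a convex combination of the $Y_j$, convexity gives $\E e^Y\le1$. In particular $\E Y\le0$, and as $\E N_T=0$, we obtain $\Reg_T\le\Lambda$.

By Markov's inequality, $Y\le\log(2/\delta)$ with probability at least $1-\delta/2$. The martingale $N_T$ has increments of conditional range at most $2B$. By the Azuma--Hoeffding inequality, $N_T\le B\sqrt{2T\log(2/\delta)}$ with probability at least $1-\delta/2$. These two bounds give the second claim. \qed

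\section{Conclusion}

Splitting the effective dimension across the levels of a tree improves the general regret bound for adversarial kernel bandits. For Mat\'ern kernels it gives the minimax regret up to constants, in both the adversarial and the stochastic problem. For some smoother kernels, an adversary can force an additional logarithm.

Two questions remain open. We have not determined the exact power of $\log T$ for the SE kernel. We also do not know whether the factor $(\log T)^{\nu/(2\nu+d)}$ in the last claim of Corollary~\ref{cor:matern} is necessary. That claim concerns an adaptive adversary together with a comparator chosen in hindsight.

\appendix

\section{Omitted Details for the Upper Bounds}\label{app:upper}

\subsection{Useful Lemmas}

The first lemma bounds dimensions by linear approximation of the features. See \citet{janz} for this approach to $d_*$. We need it for the increments as well. Both $d_*$ and $d_j$ depend only on the Gram matrix, so any feature map for $\ke$ may be used.

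\begin{lemma}\label{lem:dim}
For any tree, any $q$ with full support, any $\lambda>0$ and any finite-dimensional subspace $U$ of the feature space:
\begin{enumerate}
\item[(a)] $\sum_jd_j(q,\lambda)\le d_*(\lambda)$ and $d_j(q,\lambda)\le|\cP_j|$.
\item[(b)] $d_*(\lambda)\le\dim U+\lambda^{-1}\sup_x\dist(\Phi(x),U)^2$.
\item[(c)] $d_j(q,\lambda)\le\dim U+\lambda^{-1}\max_{v\in\cP_{j-1}}\max_{x,x'\in v}\dist(\Phi(x)-\Phi(x'),U)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Z$ be a bounded random vector and $\Gamma=\E[ZZ^\top]$. The operator $(\Gamma+\lambda I)^{-1}\Gamma$ is dominated by both $I$ and $\Gamma/\lambda$. Compute its trace in an orthonormal basis adapted to $U\oplus U^\perp$, using the first bound on $U$ and the second on $U^\perp$. This gives
\begin{equation}\label{eq:split}
\Tr\big((\Gamma+\lambda I)^{-1}\Gamma\big)\le\dim U+\lambda^{-1}\E[\dist(Z,U)^2].
\end{equation}
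Taking $Z=\Phi(x)$, with $x$ drawn from any distribution, proves (b).

Now let $x\sim q$, $Z_j=\Delta_q(u_j(x))$ and $\Gamma_j=\E[Z_jZ_j^\top]$. The $Z_j$ are martingale differences with sum $\Phi(x)-\mu_q(o)$. Therefore $\sum_j\Gamma_j=\Sigma(q)-\mu_q(o)\mu_q(o)^\top\preceq\Sigma(q)$. Since $d_j(q,\lambda)=\Tr((\Sigma(q)+\lambda I)^{-1}\Gamma_j)$, the first part of (a) follows.

Inversion reverses the operator order, so $\Gamma_j\preceq\Sigma(q)$ also gives $d_j(q,\lambda)\le\Tr((\Gamma_j+\lambda I)^{-1}\Gamma_j)$. This is at most $\mathrm{rank}\,\Gamma_j\le|\cP_j|$, which completes (a). Finally, $\Delta_q(u)$ is a convex combination of vectors $\Phi(x)-\Phi(x')$ with $x,x'\in u^-$. As $\dist(\cdot,U)$ is convex, \eqref{eq:split} yields (c).
\end{proof}

For kernels of Mat\'ern type, we put
\[
\alpha=\min\{1,\nu/2\},\qquad \tau=\frac{2\alpha}{2\nu-2\alpha+d}\in(0,1).
\]
In the rest of this subsection and in Appendix~\ref{app:matern}, $C$ denotes constants depending only on $(\nu,d,c_2)$. We use the feature map $\Psi(x)(\omega)=e^{i\omega\cdot x}$. It takes values in the complex-valued functions in $L^2(S(\omega)d\omega)$, regarded as a real Hilbert space, and $\inner{\Psi(x)}{\Psi(x')}=\ke(x,x')$.

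\begin{lemma}[Approximation of features and increments]\label{lem:approx}
For all $x,x'\in[0,1]^d$, we have $\norm{\Psi(x)-\Psi(x')}\le C|x-x'|^\alpha$. For every integer $n\ge1$, there is a subspace $U_n$ of dimension at most $(n+1)^d$ such that, for all $x,x'\in[0,1]^d$,
\[
\dist(\Psi(x),U_n)^2\le Cn^{-2\nu},\qquad
\dist(\Psi(x)-\Psi(x'),U_n)^2\le Cn^{2\alpha-2\nu}|x-x'|^{2\alpha}.
\]
\end{lemma}

\begin{proof}
Since $\alpha\le1$,
\begin{equation}\label{eq:holder}
|e^{i\omega\cdot x}-e^{i\omega\cdot x'}|\le\min\{2,|\omega||x-x'|\}\le2|\omega|^\alpha|x-x'|^\alpha .
\end{equation}
Since $\alpha<\nu$, Definition~\ref{def:sob} gives $\int|\omega|^{2\alpha}S\le C$, which proves the first claim. It also gives, for every $F>0$,
\begin{equation}\label{eq:tail}
\int_{|\omega|>F}S\le CF^{-2\nu},\qquad\int_{|\omega|>F}|\omega|^{2\alpha}S\le CF^{2\alpha-2\nu}.
\end{equation}

Take $F=n/(e^2\sqrt d)$ and define
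\[
\Psi_n(x)(\omega)=\mathbf 1\{|\omega|\le F\}\sum_{k=0}^n\frac{(i\omega\cdot x)^k}{k!}.
\]
This is a polynomial of degree at most $n$ in $x$ with coefficients in the feature space. Let $U_n$ be the real span of its at most $(n+1)^d$ coefficients, so that $\Psi_n(x)\in U_n$.

For real $a$, the remainder $\rho_n(a)=e^{ia}-\sum_{k\le n}(ia)^k/k!$ satisfies $|\rho_n(a)|\le|a|^{n+1}/(n+1)!$ and $|\rho_n'(a)|\le|a|^n/n!$. For $|a|\le n/e^2$, both are at most $(e|a|/n)^n\le e^{-n}$. This range contains $\omega\cdot x$ whenever $|\omega|\le F$ and $x\in[0,1]^d$. Put $E_n=\Psi-\Psi_n$. We use the remainder bounds on $\{|\omega|\le F\}$, and \eqref{eq:holder} and \eqref{eq:tail} on its complement, to obtain
\[
\norm{E_n(x)}^2\le e^{-2n}+CF^{-2\nu},\qquad
\norm{E_n(x)-E_n(x')}^2\le e^{-2n}F^2|x-x'|^2+CF^{2\alpha-2\nu}|x-x'|^{2\alpha}.
\]
The claims follow because $|x-x'|\le\sqrt d$ and $e^{-2n}$ decays faster than any power of $n$.
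\end{proof}

The \emph{dyadic tree} of depth $L$ is defined as follows. For each $j\le L$, partition $[0,1]^d$ into $2^{jd}$ dyadic cubes, assigning boundaries so that the partitions are nested. Form $\X_L$ by choosing one point of $\X$ from each level-$L$ cube that meets $\X$. Let $\cP_j$ consist of the nonempty intersections of $\X_L$ with level-$j$ cubes. Then $b_j\le2^d$.

The next lemma shows that, up to an additive constant, the level dimensions decay geometrically on both sides of one critical level.

\begin{lemma}[Level dimensions of Mat\'ern kernels]\label{lem:profile}
Let $J\ge1$ be an integer and $\lambda=2^{-J(2\nu+d)}$. On a dyadic tree of any depth, $d_*(\lambda)\le C2^{Jd}$, and for all $q$ and $j$,
\[
d_j(q,\lambda)\le C\big(1+2^{Jd}\,2^{-\tau d|j-J|}\big).
\]
\end{lemma}

\begin{proof}
The first bound is Lemma~\ref{lem:dim}(b) with $U=U_n$ and $n=2^J$. For $j\le J$, Lemma~\ref{lem:dim}(a) gives $d_j\le2^{jd}$, which suffices since $\tau<1$.

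For $j=J+k$ with $k\ge1$, apply Lemma~\ref{lem:dim}(c) with $U=U_n$ and $n=\lceil2^{J-\tau k}\rceil$. The dimension term is at most $C(1+2^{d(J-\tau k)})$. Cells of $\cP_{j-1}$ have diameter at most $\sqrt d\,2^{1-j}$. By Lemma~\ref{lem:approx}, the other term is therefore at most
\[
C\,2^{J(2\nu+d)}\,2^{-(2\nu-2\alpha)(J-\tau k)}\,2^{-2\alpha(J+k)}
=C\,2^{Jd}\,2^{-k(2\alpha-\tau(2\nu-2\alpha))}=C\,2^{Jd}\,2^{-\tau dk},
\]
where the last step is the definition of $\tau$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:est} (Bias and Second Moment)}

The noise is conditionally centered, so $\E_t[\widehat w_t]=A_t\Sigma_tw_t=\bar w_t$. This gives the mean of $z_t(u)$. Next, $w_t-\bar w_t=\lambda A_tw_t$ and $A_t\preceq I/\lambda$. By Cauchy--Schwarz,
\[
|\inner{\Phi(x)}{w_t-\bar w_t}|\le\lambda\norm{\Phi(x)}_{A_t}\norm{w_t}_{A_t}\le c_t(x)\le B .
\]
By Jensen's inequality, $\bar c_t^{\,2}\le B^2\lambda\Tr(A_t\Sigma_t)\le B^2\lambda d_*(\lambda)$. Finally, $\E_t[y_t^2\mid x_t]\le G^2$ and $A_t\Sigma_tA_t\preceq A_t$, so
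\[
\E_t[z_t(u)^2]\le G^2\inner{\Delta_t(u)}{A_t\Sigma_tA_t\Delta_t(u)}\le s_t(u).
\]
The bound $s_t(u)\le4G^2/\lambda$ follows from $\norm{\Delta_t(u)}\le2$. \qed

\subsection{Proof of Lemma~\ref{lem:node} (Regret at a Node)}

Write $\eta=\eta_j$ and $v=u^-$. Sums over $u'$ range over $\ch(v)$. Since $\sum_{u'}\pi_t(u')\Delta_t(u')=0$, we have $\sum_{u'}\pi_t(u')z_t(u')=0$ for every outcome of round $t$. Hence
\[
K_t:=\sum_{u'}\pi_t(u')\,h(\eta z_t(u'))=1+\frac{\eta^2}2\sum_{u'}\pi_t(u')z_t(u')^2 .
\]
By Cauchy--Schwarz and \eqref{eq:V}, the normalizer in \eqref{eq:update} satisfies $Z_t(v)^2\le K_te^{\eta V_t(v)}$. Using $1/h(a)\le h(-a)$, we get
\begin{equation}\label{eq:ratio}
\frac{\pi_t(u)}{\pi_{t+1}(u)}\le\sqrt{K_t\,h(-\eta z_t(u))}\;\exp\Big(\frac\eta2\big(V_t(v)-W_t(u)\big)\Big).
\end{equation}
Lemma~\ref{lem:est} and the inequality $1+a\le e^a$ give
\[
\E_t[K_t]\le\exp\Big(\frac{\eta^2}2\sum_{u'}\pi_t(u')s_t(u')\Big),\qquad
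\E_t[h(-\eta z_t(u))]\le\exp\Big(\eta\inner{\Delta_t(u)}{\bar w_t}+\frac{\eta^2}2s_t(u)\Big).
\]
By \eqref{eq:beta}, the product of the two right-hand sides equals $\exp(\eta\inner{\Delta_t(u)}{\bar w_t}+\eta\beta_t(u))$. The exponential factor in \eqref{eq:ratio} is $\F_{t-1}$-measurable. Applying Cauchy--Schwarz under $\E_t$, and using $W_t(u)=\beta_t(u)+V_t(u)$, we obtain
\[
\E_t\Big[\frac{\pi_t(u)}{\pi_{t+1}(u)}\Big]\le\exp\Big(\frac\eta2\big(\inner{\Delta_t(u)}{\bar w_t}+V_t(v)-V_t(u)\big)\Big)=e^{-\eta r_t(u)/2}.
\]
Thus $M_t=\pi_{t+1}(u)^{-1}\exp\big(\frac\eta2\sum_{t'\le t}r_{t'}(u)\big)$ is a nonnegative supermartingale with $M_0=1/\pi_1(u)\le b_j$. The lemma follows from $\E M_T\le b_j$ and $\pi_{T+1}(u)\le1$. \qed

\subsection{Proof of Lemma~\ref{lem:root} (Value at the Root)}

Let $\bar\eta=\sum_j\eta_j$. For $v\in\cP_{j-1}$, we have $\bar\eta/\eta_j\ge1$, so Jensen's inequality gives
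\[
e^{\bar\eta V_t(v)}=\Big(\sum_{u\in\ch(v)}\pi_t(u)e^{\eta_jW_t(u)}\Big)^{\bar\eta/\eta_j}\le\sum_{u\in\ch(v)}\pi_t(u)\,e^{\bar\eta\beta_t(u)}e^{\bar\eta V_t(u)} .
\]
Iterating from the root to the leaves yields
\[
e^{\bar\eta V_t(o)}\le\E_{x\sim q_t}\big[e^{\bar\eta P_t(x)}\big],\qquad P_t(x):=c_t(x)+\sum_{j=1}^L\beta_t(u_j(x)).
\]
By Lemma~\ref{lem:est}, $\beta_t(u)\le4G^2\eta_j/\lambda$ for $u\in\cP_j$. Since $\bar\eta\le\sqrt\lambda/(3G)$, $\lambda\le1$ and $B\le G$,
\[
0\le\bar\eta P_t(x)\le\bar\eta B+4G^2\bar\eta^2/\lambda\le\tfrac13+\tfrac49<1 .
\]
Using $e^a\le1+2a$ on $[0,1]$ and then $\log(1+a)\le a$, we conclude that $V_t(o)\le2\E_{x\sim q_t}[P_t(x)]$.

It remains to compute this mean. For $u=u_j(x)$ with $x\sim q_t$, each of the two terms inside the parentheses in \eqref{eq:beta} has mean $\sum_{u\in\cP_j}q_t(u)s_t(u)=G^2d_j(q_t,\lambda)$. So $\E_{x\sim q_t}[P_t(x)]=\bar c_t+G^2\sum_j\eta_jd_j(q_t,\lambda)$. \qed

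\subsection{Proof of Corollary~\ref{cor:general} (General Kernels)}

Note that $1\le D\le|\X|$. Let $\iota=\log(8|\X|/(D\delta))>1$. If $\iota>T$, the trivial bound $R_T(x)\le2BT$ suffices, so assume $\iota\le T$.

Let $J=\lfloor\log_2D\rfloor$ and $L=J+1$. At levels $1,\dots,J$, split each cell into two parts whose sizes differ by at most one. At level $L$, split each cell into singletons. Then $b_j=2$ for $j\le J$, and $b_L=\lceil|\X|/2^J\rceil\le4|\X|/D$. Hence $\log(2b_j/\delta)\le\iota$ for all $j$. Choose
\[
\lambda=\frac\iota T,\qquad\eta_j=\frac{\sqrt\lambda}{8G}\,2^{-j/2}.
\]
Since $\sum_{j\ge1}2^{-j/2}<8/3$, Theorem~\ref{thm:main} applies.

We have $d_*(\lambda)\le D\le2^L$, so Lemma~\ref{lem:dim}(a) gives $d_j(q,\lambda)\le2^j$ for every $j\le L$. With probability at least $1-\delta$, therefore,
\[
R_T(x)\le\Big(16+\frac14\Big)G\sqrt{T\iota}\sum_{j=1}^L2^{j/2}+3B\sqrt{TD\iota}+B\sqrt{2T\iota}\le CG\sqrt{TD\iota},
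\]
where we used $2^L\le2D$. The same expression bounds $\Lambda$, so tuning with $\delta=1/2$ gives the bound on $\Reg_T$. Tuning with $\delta/|\X|$ and taking a union bound over $x$ gives the last claim. \qed

\subsection{Proof of Corollary~\ref{cor:matern} (Mat\'ern Kernels)}\label{app:matern}

Let $\iota=\log(2/\delta)>1$ and $Q=B^2T/(G^2\iota)$. The high-probability claim reads $R_T(x)\le CBTQ^{-\nu/(2\nu+d)}$. If $Q<2^{2\nu+d}$, it follows from $R_T(x)\le2BT$. Otherwise, set
\[
J=\Big\lfloor\frac{\log_2Q}{2\nu+d}\Big\rfloor\ge1,\qquad M=2^{Jd},\qquad\eps=2^{-J\nu},\qquad\lambda=\frac{\eps^2}M,\qquad L=\Big\lceil\frac{J\nu}\alpha\Big\rceil .
\]
Then $1/Q\le\lambda\le1$ and $\eps\le2^\nu Q^{-\nu/(2\nu+d)}$. It suffices to bound the regret by $CBT\eps$.

\paragraph{Parameters.}
Let $a_j=(1+|j-J|)^2$. Since $J\le L\le CJ$ and $M=2^{Jd}$, there is $C_0=C_0(\nu,d)$ with $\sum_{j\le L}a_j\le C_0\sqrt M$. Run Algorithm~\ref{alg} on the dyadic tree of depth $L$ with
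\[
\eta_j=a_j\,\frac{B\eps}{3C_0G^2M}.
\]
Then $\sum_j\eta_j\le B\sqrt\lambda/(3G^2)\le\sqrt\lambda/(3G)$, so Theorem~\ref{thm:main} applies on $\X_L$. We have $\sum_j1/a_j\le3$, and by Lemma~\ref{lem:profile},
\[
\sup_q\sum_{j=1}^La_jd_j(q,\lambda)\le C\sum_{j=1}^La_j+CM\sum_{k\in\mathbb Z}(1+|k|)^22^{-\tau d|k|}\le CM .
\]

\paragraph{The terms of Theorem~\ref{thm:main}.}
Using $b_j\le2^d$, $M/\eps^2\le Q$ and $\iota/T\le1/Q\le\lambda\le\eps^2$, we find
\begin{align*}
2\sum_j\frac{\log(2b_j/\delta)}{\eta_j}&\le C\,\frac{\iota G^2M}{B\eps}\le C\,\frac{\iota G^2Q\eps}{B}=CBT\eps,\\
2G^2T\sup_q\sum_j\eta_jd_j(q,\lambda)&\le CBT\eps,\\
3BT\sqrt{\lambda d_*(\lambda)}&\le CBT\sqrt{\lambda M}=CBT\eps,\\
B\sqrt{2T\iota}&\le\sqrt2\,BT\eps .
\end{align*}

\paragraph{Discretization.}
For $x\in\X$, let $x'\in\X_L$ lie in the same level-$L$ cube. By Lemma~\ref{lem:approx},
\[
R_T(x)-R_T(x')\le BT\norm{\Phi(x)-\Phi(x')}\le CBT2^{-L\alpha}\le CBT\eps .
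\]
This proves the high-probability claim. The same estimates bound $\Lambda$, so tuning with $\delta=1/2$ gives the bound on $\Reg_T$.

Finally, $Q\le T$ for every $\delta$. So $|\X_L|\le2^{Ld}\le(2T)^{C}$, with $C$ independent of $\delta$. Tuning with $\delta/(2T)^C$ and taking a union bound over $\X_L$ gives the claim for $\max_xR_T(x)$. \qed

\section{Proofs of the Lower Bounds}\label{app:lower}

Both proofs draw a random loss sequence before play begins. By averaging, a lower bound on an expectation or a probability then holds for some fixed sequence.

\subsection{Noise Inside the Loss}

As in \citet{shamir15} and \citet{iwazaki}, the adversary hides information by randomizing the loss itself. The following bounded construction needs no truncation, and so loses no logarithmic factor.

\begin{lemma}\label{lem:noise}
Let $\zeta$ be uniform on $[-1,1]$. For $|f|\le1/4$, let $P_f$ be the law of $\zeta+f(1-\zeta^2)$. Then $P_f$ is supported on $[-1,1]$ and has mean $2f/3$. Moreover, for $|f|,|f'|\le1/4$, we have $\KL(P_f\Vert P_{f'})\le\kappa(f-f')^2$ with $\kappa=864$.
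\end{lemma}

\begin{proof}
The mean is immediate. The map $\zeta\mapsto y=\zeta+f(1-\zeta^2)$ is an increasing bijection of $[-1,1]$, with derivative $1-2f\zeta=(1-4fy+4f^2)^{1/2}$. So $P_f$ has density $p_f(y)=(1-4fy+4f^2)^{-1/2}\in[2/3,2]$ with respect to the uniform law. Also $|\partial_fp_f(y)|=|2y-4f|\,p_f(y)^3\le24$. Hence $\KL(P_f\Vert P_{f'})\le\chi^2(P_f\Vert P_{f'})\le\frac32\cdot24^2(f-f')^2$.
\end{proof}

Below, $\zeta_1,\dots,\zeta_T$ are independent copies of $\zeta$.

\subsection{Proof of Theorem~\ref{thm:lower} (Mat\'ern Kernels)}

We combine Lemma~\ref{lem:noise} with the bump functions of \citet{scarlett} and a change of measure as in \citet{cai}. Let $\iota=\log(1/\delta)\le T$, and set
\[
m=\big\lceil4(T/\iota)^{1/(2\nu+d)}\big\rceil,\qquad\eps=m^{-\nu}/72 .
\]
Fix a smooth $\varphi:\R^d\to[0,1]$ that is compactly supported in $(0,1)^d$ and equals $1$ at the center. For $i\in\{0,\dots,m-1\}^d$, let $\varphi_i(x)=\varphi(mx-i)$. These functions are supported in disjoint open cubes $I_i$, with centers $x^{(i)}$.

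For smooth compactly supported $f$, the standard Fourier description of the RKHS gives $\norm{f|_\X}^2\le C_d\int|\widehat f|^2/S$, where $C_d$ depends only on $d$ \citep[Chapter~10]{wendland}. By Definition~\ref{def:sob} and rescaling,
\[
\norm{\varphi_i}^2\le\frac{C_d}{c_1}\,m^{-d}\int(1+m^2|\omega|^2)^{\nu+d/2}|\widehat\varphi(\omega)|^2\,d\omega\le C_1^2m^{2\nu}
\]
for some $C_1=C_1(\nu,d,c_1)$. The constant function $1$ on $\X$ has a smooth compactly supported extension, so after enlarging $C_1$ we also have $\norm{1}\le C_1$. Put $a=B/(2C_1)$. Under $\Prob_i$, the losses are
\[
\ell_t(x)=a\big(\zeta_t-\eps\varphi_i(x)(1-\zeta_t^2)\big),
\]
which have norm at most $B$. Under the null law $\Prob_\emptyset$, they are $\ell_t\equiv a\zeta_t$.

Choose $i$ such that the expected number of plays in $I_i$ under $\Prob_\emptyset$ is at most $T/m^d\le T/4$. Note that $\kappa/72^2=1/6$. By the chain rule and Lemma~\ref{lem:noise}, the laws of the transcript $(x_t,y_t)_{t\le T}$ satisfy
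\[
\KL(\Prob_\emptyset\Vert\Prob_i)\le\frac{\kappa\eps^2T}{m^d}=\frac{T}{6m^{2\nu+d}}\le\frac\iota6 .
\]
Consider the following function of the transcript:
\[
\Xi=\sum_{t=1}^T\mathbf 1\{x_t\notin I_i\}\big(1-(y_t/a)^2\big)\in[0,T].
\]
We have $\E_\emptyset\Xi\ge\frac23\cdot\frac34T=T/2$. So the event $\mathcal A=\{\Xi\ge T/4\}$ has $\Prob_\emptyset(\mathcal A)\ge1/3$. By data processing, $\KL(\Prob_\emptyset\Vert\Prob_i)\ge\Prob_\emptyset(\mathcal A)\log(1/\Prob_i(\mathcal A))-\log2$. Since $\delta\le1/64$, it follows that
\[
\Prob_i(\mathcal A)\ge\tfrac18e^{-\iota/2}=\sqrt\delta/8\ge\delta .
\]

Under $\Prob_i$, we have $y_t=a\zeta_t$ whenever $x_t\notin I_i$. Therefore
\[
R_T(x^{(i)})=a\eps\sum_{t=1}^T(1-\zeta_t^2)\big(1-\varphi_i(x_t)\big)\ge a\eps\,\Xi\ge0 .
\]
On $\mathcal A$, this is at least $a\eps T/4$. As $m\le5(T/\iota)^{1/(2\nu+d)}$, the first claim follows. Taking $\delta=1/64$ and using $R_T(x^{(i)})\ge0$ gives $\E_i[R_T(x^{(i)})]\ge a\eps T/256$, which proves the second. \qed

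\subsection{Proof of Theorem~\ref{thm:log} (Necessity of the Logarithm)}

The adversary plays $L$ phases of quadratic losses. In each phase it moves the minimizer by a smaller step and raises the curvature. Within a phase, we use the observation of \citet{shamir13} that informative queries to a quadratic are also costly. \citet{li} use a related multi-phase construction for stochastic linear bandits whose action sets change over time. Here the action set is fixed.

\paragraph{Construction.}
Let $\rho=\sqrt{g_0/32}<1/4$, $n=\lfloor T/L\rfloor$ and $\eps=(192\kappa n)^{-1/2}$. Take $c\le1/\log(2\rho^{-4})$. Then $T\ge(2\rho^{-4})^L\ge2L\rho^{-4L}$, so $n\ge T/(2L)\ge\rho^{-4L}$ and $\eps\rho^{-2L}\le1/4$.

Draw independent uniform signs $e_1,\dots,e_L$. Let $\theta_0=1/2$ and $\theta_j=\theta_{j-1}+e_j\rho^j\in[0,1]$. The endpoint $\theta_L$ takes $2^L$ distinct values. Let $\X'$ contain one preimage under $\phi$ of each value, and let $x_*\in\X'$ satisfy $\phi(x_*)=\theta_L$. Phase $j$ consists of $n$ consecutive rounds with losses
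\[
\ell_t(x)=a\,g(x)\big(\zeta_t+f_j(x)(1-\zeta_t^2)\big),\qquad f_j(x)=\eps\rho^{-2j}(\phi(x)-\theta_j)^2\in[0,1/4].
\]
Any leftover rounds have zero loss. The function $\ell_t/a$ is a linear combination of $g,g\phi,g\phi^2$ whose coefficients have absolute sum at most $2$. So $\norm{\ell_t}\le B$ for $a=B/(2\max_{k\le2}\norm{g\phi^k})$.

\paragraph{Loss of the comparator.}
We have $|\theta_L-\theta_j|\le2\rho^{j+1}$, so $f_j(x_*)\le4\rho^2\eps=g_0\eps/8$. The expected loss of $x_*$ in each phase is therefore at most $\frac23a\cdot g_0\eps n/8$.

\paragraph{Loss of the learner.}
Fix $j$, and condition on $e_1,\dots,e_{j-1}$ and on the transcript before phase $j$. The sign $e_j$ is still uniform. Let $\Prob_\pm$ be the law of the transcript of phase $j$ given $e_j=\pm1$. Put $U_t=(\phi(x_t)-\theta_{j-1})/\rho^j$, so that $f_j(x_t)=\eps(U_t-e_j)^2$. With sums over the rounds of phase $j$, we claim that
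\begin{equation}\label{eq:phase}
\Upsilon:=\tfrac12\E_+\sum_t(U_t-1)^2+\tfrac12\E_-\sum_t(U_t+1)^2\ge\frac n4 .
\end{equation}
We may assume $\Upsilon\le n$. Then $\E_+\sum_tU_t^2\le2\E_+\sum_t(U_t-1)^2+2n\le6n$. The two possible values of $f_j(x_t)$ differ by $4\eps|U_t|$, and given the past and $x_t$, the ratio $y_t/(ag(x_t))$ has law $P_{f_j(x_t)}$. By the chain rule and Lemma~\ref{lem:noise},
\[
\KL(\Prob_+\Vert\Prob_-)\le16\kappa\eps^2\,\E_+\sum_tU_t^2\le96\kappa\eps^2n=\tfrac12 .
\]
By Pinsker's inequality, the total variation distance is at most $1/2$. For each round $t$ of the phase, it follows that
\[
\E_+(U_t-1)^2+\E_-(U_t+1)^2\ge\Prob_+(U_t\le0)+\Prob_-(U_t>0)\ge\tfrac12 .
\]
Summing over $t$ proves \eqref{eq:phase}. Since $\zeta_t$ is independent of $x_t$ and the signs, and $g\ge g_0$, the learner's expected loss in the phase is at least $\frac23a\cdot g_0\eps n/4$.

\paragraph{Conclusion.}
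Summing over the $L$ phases and using $n\ge T/(2L)$, we obtain
\[
\E[R_T(x_*)]\ge\frac{ag_0\,\eps nL}{12}\ge\frac{ag_0}{12\sqrt{384\kappa}}\sqrt{TL}.
\]
Some realization of the signs and of $(\zeta_t)_{t\le T}$ attains at least this value. It defines an oblivious adversary and a fixed $x_*\in\X'$. Decreasing $c$ if necessary completes the proof. \qed

\end{document}
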